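\documentclass[reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newtheorem{assumptionA}{\textbf{A}\hspace{-3pt}}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ltwo}{\mathrm{L}^2}
\newcommand{\Cc}{\mathrm{C}_c^\infty}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Idd}{\mathrm{I}_d}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
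\newcommand{\dom}{\mathrm{D}}
\newcommand{\tX}{\tilde X}
\newcommand{\Href}[1]{\textbf{H}\ref{#1}}
\newcommand{\Aref}[1]{\textbf{A}\ref{#1}}

\title{Piecewise linear Monte Carlo at the Hamiltonian rate\\ for log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth strongly log-concave target in dimension $d$ with condition number $\kappa$, the best known $\Ltwo$ rates of the Bouncy Particle Sampler and the Zig-Zag process fall short of the rate of Randomized Hamiltonian Monte Carlo by factors $\sqrt d$ and $\sqrt\kappa$. We show that motion along straight lines is not the cause. For every splitting of the gradient into continuous integrable fields, we construct a piecewise deterministic Markov process with piecewise linear paths which carries a momentum obeying Newton's law exactly. For every convex $\mathrm C^2$ potential it converges at rate $\sqrt{C_{\rm P}}/51$, where $C_{\rm P}$ is the spectral gap of the target, whatever the dimension and the splitting. For the two standard splittings, the number of velocity changes needed to decorrelate is optimal, target by target and up to a universal factor, among all stationary piecewise linear processes whose velocity at a fixed time is independent of the position and has one of the usual laws. When the gradient is also Lipschitz, a variant with a rate of the same order can be simulated exactly from gradient evaluations. Finally, for smooth strongly convex potentials, we prove by an entropy argument that $\sqrt{\kappa d}$ velocity changes, up to logarithms, suffice for the original process from a Gaussian cold start.
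\end{abstract}

\section{Introduction}

Let $U\colon\R^d\to\R$ be a twice continuously differentiable potential such that $\e^{-U}$ is integrable, and write $\pi$ for both the probability measure proportional to $\e^{-U}$ and its density. Piecewise Deterministic Markov Processes (PDMP) \cite{Davis} can sample from $\pi$ in continuous time without discretization bias. The two best known examples, the Bouncy Particle Sampler (BPS) \cite{PdW,BVD} and the Zig-Zag process (ZZ) \cite{BFR}, move along straight lines and change velocity at random times. The number of changes needed to forget the initial position is the basic measure of their cost.

Andrieu, Durmus, N\"usken and Roussel \cite{ADNR} treated such samplers in a single framework. One splits the gradient as $\nabla U=\sum_{k=1}^KF_k$, reflects the velocity $v$ in the hyperplane orthogonal to $F_k(x)$ at rate $(v^\top F_k(x))_+$, and redraws $v$ from time to time. For the associated semigroup and centred $f$ they proved
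\begin{equation}\label{eq:decay}
\|P_tf\|\le A\,\e^{-\alpha t}\|f\|
\end{equation}
in $\Ltwo$, with explicit constants. Their general rate deteriorates with $d$ and $K$, in contrast with their rate for Randomized Hamiltonian Monte Carlo (RHMC) \cite{BS}, whose curved trajectories can rarely be computed.

Lu and Wang \cite{LW} later sharpened these estimates. If $m\Idd\preceq\nabla^2U\preceq L\Idd$ and $\kappa=L/m$, they obtain $\alpha$ of order $\sqrt m$ for RHMC, $\sqrt{m/d}$ for BPS and $\sqrt{m/\kappa}$ for ZZ. The scaling limits of \cite{BKR} for BPS and the lower bounds of \cite[Appendix B]{LLrenyi} for ZZ indicate that both losses are real. This leaves a basic question. Can a sampler that moves along straight lines be as fast as RHMC without turning much more often?

We show that it can. The state is a triple $(x,p,z)\in\R^{3d}$, where $p$ is called the momentum and $z$ the offset, and the velocity is $v=p+z$. Let $\nu$ be the standard Gaussian law of $(p,z)$ and $\mu=\pi\otimes\nu$. Between events the state follows
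\begin{equation}\label{eq:flow}
\dot x=p+z,\qquad \dot p=-\nabla U(x),\qquad \dot z=\nabla U(x).
\end{equation}
The velocity is thus constant and $x$ moves along a straight line. Bounces reflect the offset only:
\[
\mathcal B_kf(x,p,z)=f\big(x,p,z-2(z^\top\mathrm n_k(x))\,\mathrm n_k(x)\big),\qquad \mathrm n_k=F_k/|F_k|,
\]
with $\mathrm n_k=0$ where $F_k=0$. Let $\Pi$ denote integration of $(p,z)$ against $\nu$, and $\Pi_z$ integration of $z$ alone. For $\gamma>0$ and $\Lambda\ge0$, the \emph{Newtonian PDMP} is the process with generator
\begin{equation}\label{eq:generator}
\begin{aligned}
\calL f={}&v^\top\nabla_xf+\nabla U^\top(\nabla_zf-\nabla_pf)+\sum_{k=1}^K2(z^\top F_k)_+(\mathcal B_k-\Id)f\\
&+\gamma(\Pi-\Id)f+\Lambda(\Pi_z-\Id)f .
\end{aligned}
\end{equation}
We call the events of rate $\gamma$ refreshments. The redrawing of $z$ at rate $\Lambda$ is only needed for cold starts. Two splittings are of particular interest.
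\begin{itemize}
\item The \emph{global splitting} $K=1$, $F_1=\nabla U$ gives the analogue of BPS.
\item The \emph{coordinate splitting} $K=d$, $F_k=\partial_kU\,\mathbf e_k$ gives the analogue of ZZ. A bounce then changes one coordinate of $v$.
\end{itemize}
The flow \eqref{eq:flow} involves only the integral of $\nabla U$ along a segment. This is explicit for polynomial potentials. It is also explicit for $U(x)=\sum_ju_j(a_j^\top x)$, which covers generalized linear models, because $\int_0^tu_j'(a_j^\top(x+sv))\dd s$ is a difference quotient of $u_j$. We shall also give a variant that needs no integrals.

The reason for the construction is as follows. In BPS and ZZ the force reaches the velocity through random impulses, and their fluctuations act as a friction. This is the origin of the terms involving $F_k$ in the constants of \cite{ADNR}. In \eqref{eq:generator} the bounces leave $(x,p)$ unchanged, so $\dot p=-\nabla U(x)$ holds exactly between refreshments. If the hypocoercive corrector is built from $p$ and not from $v$, the bounces drop out of the estimates.

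\subsection*{Notation and conventions}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_1$ for the $\ell^1$ norm and $(\mathbf e_k)$ for the canonical basis. The norm and inner product of $\Ltwo(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, also for vector and matrix fields. We regard $\Ltwo(\pi)$ as the range of $\Pi$. For a random vector, $\|\cdot\|$ is its $\Ltwo$ norm. The domain of an operator $\mathcal T$ is $\dom(\mathcal T)$ and its adjoint is $\mathcal T^\star$. We let $\calG$ be the self-adjoint realization of $-\Delta+\nabla U^\top\nabla$ on $\Ltwo(\pi)$. Relative entropy is denoted by $\KL(\cdot\,|\,\cdot)$, and $\|\rho-\rho'\|_{\rm TV}=\sup_{\mathsf A}|\rho(\mathsf A)-\rho'(\mathsf A)|$. Throughout, $v=p+z$ and $q=p-z$. Under $\nu$ these are independent, each with law $\mathrm N(0,2\Idd)$.

\section{Main results and organization of the paper}

We make the following assumptions on the potential and on the splitting.

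\begin{assumption}\label{H:U}
The potential $U\in\mathrm C^2(\R^d)$ satisfies $\pi(|\nabla U|)<\infty$ and $\nabla^2U\succeq-c_1\Idd$ for some $c_1\ge0$. The largest constant $C_{\rm P}$ such that $\|\nabla f\|^2\ge C_{\rm P}\Var_\pi(f)$ for all $f\in\Cc(\R^d)$ is positive.
\end{assumption}

\begin{assumption}\label{H:F}
The fields $F_1,\dots,F_K$ are continuous and $\pi$-integrable, and their sum is $\nabla U$.
\end{assumption}

Every convex $U\in\mathrm C^2(\R^d)$ with $\e^{-U}$ integrable satisfies \Href{H:U} with $c_1=0$. Indeed $C_{\rm P}>0$ by \cite{BBCG}, and $\int|\partial_i\pi|\dd x_i=2\max_{x_i}\pi$ decays exponentially in the other coordinates. Under \Href{H:U}, both standard splittings satisfy \Href{H:F}.

\begin{theorem}\label{thm:rate}
Assume \Href{H:U} and \Href{H:F}, and let $\gamma>0$, $\Lambda\ge0$. The Newtonian PDMP started from $\mu$ is non-explosive and stationary. Its semigroup satisfies \eqref{eq:decay} for all $t\ge0$ and all centred $f\in\Ltwo(\mu)$, with
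\[
A=\sqrt3,\qquad \alpha=\frac{\gamma\,C_{\rm P}}{48C_{\rm P}+9c_1+3\gamma^2}.
\]
In particular $\alpha=\sqrt{C_{\rm P}}/51$ if $U$ is convex and $\gamma=\sqrt{C_{\rm P}}$.
\end{theorem}

The proof is in Section \ref{sec:DMS}. The constants do not involve the dimension, the splitting or an upper bound on the Hessian.

We next compare the cost with that of competing processes, Markovian or not. A \emph{linear sampler} for $\pi$ is a stationary process $(X_t,V_t)_{t\ge0}$ such that $V$ is right-continuous and piecewise constant, $X_t=X_0+\int_0^tV_s\dd s$, and $(X_t,V_t)$ has law $\pi\otimes\nu_0$. We require $\nu_0$ to be invariant under sign changes of coordinates and to satisfy, for some $m_2,b>0$ and all $a\in\R^d$,
\begin{equation}\label{eq:nu0}
\int(a^\top v)^2\dd\nu_0=m_2|a|^2,\qquad\int|a^\top v|\dd\nu_0\ge b\sqrt{m_2}\,|a| .
\end{equation}
For the usual laws (isotropic Gaussian, uniform on a sphere, uniform on $\{-1,1\}^d$) one has $\int(a^\top v)^4\dd\nu_0\le3m_2^2|a|^4$, so H\"older's inequality allows $b=1/\sqrt3$. BPS, ZZ and the Newtonian PDMP all define linear samplers.

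Let $N_0$ be the mean number of jumps of $V$ per unit time. Let $N_1$ be the same quantity when each jump is weighted by the number of coordinates it changes. The decorrelation time is
\[
\tau=\inf\big\{t\ge0:\ \operatorname{Cov}(f(X_0),f(X_t))\le\tfrac12\Var_\pi(f)\text{ for all }f\in\Ltwo(\pi)\big\}.
\]
The costs $\tau N_0$ and $\tau N_1$ do not depend on the unit of time.

\begin{theorem}\label{thm:optimal}
Assume \Href{H:U}.
\begin{enumerate}
\item Every linear sampler for $\pi$ satisfies
\[
\tau N_0\ge\frac b2\,\frac{\pi(|\nabla U|)}{\sqrt{C_{\rm P}}},\qquad \tau N_1\ge\frac b2\,\frac{\pi(|\nabla U|_1)}{\sqrt{C_{\rm P}}}.
\]
\item Let $U$ be convex, $\gamma=\sqrt{C_{\rm P}}$ and $\Lambda=0$. With the global splitting the Newtonian PDMP satisfies $\tau N_0\le170\,\pi(|\nabla U|)/\sqrt{C_{\rm P}}$. With the coordinate splitting it satisfies $\tau N_1\le170\,\pi(|\nabla U|_1)/\sqrt{C_{\rm P}}$.
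\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:optimal}. For each convex $\mathrm C^2$ potential, the theorem determines up to a universal factor the least cost of a linear sampler with a usual velocity law. Table \ref{tab} gives the resulting orders for smooth strongly convex potentials.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & rate $\alpha$ & cost\\\hline
BPS \cite{LW} & $\sqrt{m/d}$ & $\tau N_0\lesssim d\sqrt\kappa$\\
Newtonian PDMP, global splitting & $\sqrt m$ & $\tau N_0\lesssim\sqrt{d\kappa}$\\\hline
ZZ \cite{LW} & $\sqrt{m/\kappa}$ & $\tau N_1\lesssim d\kappa$\\
Newtonian PDMP, coordinate splitting & $\sqrt m$ & $\tau N_1\lesssim d\sqrt\kappa$
\end{tabular}
\caption{Guaranteed orders when $m\Idd\preceq\nabla^2U\preceq L\Idd$ and the refreshment rate is tuned.}\label{tab}
\end{table}

We now remove the need for line integrals. Suppose that $0\preceq\nabla^2U\preceq L\Idd$ and put $\ell=1/(2\sqrt L)$. Add to the state a phase $s$ on the circle $[0,\ell)$, which under $\nu$ is uniform and independent of $(p,z)$. Set
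\[
g=\nabla U(x-sv/|v|),\qquad e=\nabla U(x)-g .
\]
The \emph{anchored process} follows the flow
\[
\dot x=v,\qquad\dot p=-g,\qquad\dot z=g,\qquad\dot s=|v| \pmod\ell .
\]
The anchor $x-sv/|v|$, and hence $g$, stays fixed until $s$ completes a turn. There are three kinds of jumps. At rate $2(z^\top\nabla U)_+$ the offset is reflected as in the global splitting. At rate $(q^\top e)_+$ the vector $q$ is reflected in the hyperplane orthogonal to $e$, with $(x,v,s)$ unchanged. At rate $\gamma$ the triple $(p,z,s)$ is redrawn from $\nu$.

\begin{theorem}\label{thm:anchored}
Assume $U\in\mathrm C^2(\R^d)$ and $0\preceq\nabla^2U\preceq L\Idd$, and let $\gamma=\sqrt{C_{\rm P}}$. The anchored process leaves $\mu=\pi\otimes\nu$ invariant and satisfies \eqref{eq:decay} with $A=\sqrt3$ and $\alpha=\sqrt{C_{\rm P}}/180$. It can be simulated exactly from pointwise evaluations of $\nabla U$. In stationarity it needs on average at most $9\sqrt{Ld}$ of them per unit time.
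\end{theorem}

The proof is in Section \ref{sec:anchored}.

An $\Ltwo$ estimate loses a factor of order $d$ when the initial density is exponentially large in $d$. Our last result shows that the process itself does not suffer this loss.

\begin{theorem}\label{thm:cold}
There is a universal constant $C$ with the following property. Assume $U\in\mathrm C^2(\R^d)$ and $m\Idd\preceq\nabla^2U\preceq L\Idd$ with $m>0$. Let $\varepsilon\in(0,1/2)$, $M\ge1$ and $R=d+\log(M/\varepsilon)$. Consider the Newtonian PDMP \eqref{eq:generator} with the global splitting, $\gamma=\sqrt m$ and $\Lambda=\sqrt{LR}$, started from a law $\mu_0\le M\mu$. Then
\[
\|\mu_0P_T-\mu\|_{\rm TV}\le\varepsilon\qquad\text{for}\qquad T=\frac C{\sqrt m}\log(2R)\log(1/\varepsilon).
\]
The expected number of events in $[0,T]$ is at most $10C\sqrt{\kappa R}\,\log(2R)\log(1/\varepsilon)$.
\end{theorem}

If $x^\star$ minimizes $U$, the usual cold start $\mu_0=\mathrm N(x^\star,L^{-1}\Idd)\otimes\nu$ satisfies the hypothesis with $M=\kappa^{d/2}$. Up to logarithms in $d$, $\kappa$ and $1/\varepsilon$, the time is then $1/\sqrt m$ and the number of events is $\sqrt{\kappa d}$. The corresponding bounds of Lu and Luo \cite{LLentropy} for BPS are $\sqrt{d/m}$ and $d\sqrt\kappa$. Theirs also controls gradient evaluations, whereas Theorem \ref{thm:cold} counts events of the process with the exact flow \eqref{eq:flow}.

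Section \ref{sec:DMS} adapts the method of Dolbeault, Mouhot and Schmeiser (DMS) \cite{DMS} to processes whose momentum differs from their velocity. Section \ref{sec:postponed} proves Theorems \ref{thm:optimal} and \ref{thm:anchored}, and Section \ref{sec:entropy} proves Theorem \ref{thm:cold}. Related work is discussed in Section \ref{sec:discussion}. The appendices contain the construction of the processes and the classical results we use.

\section{The DMS framework with a separate momentum}\label{sec:DMS}

\subsection{An abstract result}

Let $\mu=\pi\otimes\nu$, where $\nu$ is the law of two independent standard Gaussian vectors $p,z$ and possibly of further variables. Let $\Pi$ be integration against $\nu$.

\begin{assumptionA}\label{A}
\begin{enumerate}
\item $\calL=\calL_0+\gamma(\Pi-\Id)$, where $\calL_0$ generates a strongly continuous Markov semigroup on $\Ltwo(\mu)$ that leaves $\mu$ invariant.
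\item There are a vector field $r$ with $\Pi r=0$ and a constant $c_r\ge0$ such that, for all $u\in\Cc(\R^d)$, the functions $u$ and $p^\top\nabla u$ belong to $\dom(\calL_0)$ and
\begin{gather*}
\calL_0u=v^\top\nabla u,\qquad \calL_0(p^\top\nabla u)=p^\top\nabla^2u\,v-\nabla U^\top\nabla u+r^\top\nabla u,\\
\|r^\top\nabla u\|\le c_r\|\calG u\| .
\end{gather*}
\end{enumerate}
\end{assumptionA}

No knowledge of a core for $\calL$ is required.

\begin{proposition}\label{prop:DMS}
Assume \Href{H:U} and \Aref{A}. Then \eqref{eq:decay} holds with $A=\sqrt3$ and
\[
\alpha=\frac\gamma{6(R_0^2+2)},\qquad R_0=\Big(3+\frac{3c_1}{4C_{\rm P}}\Big)^{1/2}+\frac\gamma{2\sqrt{C_{\rm P}}}+c_r .
\]
\end{proposition}

\begin{proof}
For $u\in\Cc(\R^d)$ let $\mathcal Qu=p^\top\nabla^2u\,v-\Delta u$. For a symmetric matrix $B$, the variables $p^\top Bp-\Tr B$ and $p^\top Bz$ are centred and orthogonal, with variances $2|B|^2$ and $|B|^2$. Together with Bochner's identity \eqref{eq:bochner}, this gives
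\begin{equation}\label{eq:Q}
\Pi\mathcal Qu=0,\qquad\|\mathcal Qu\|^2=3\|\nabla^2u\|^2\le3\|\calG u\|^2+3c_1\|\nabla u\|^2 .
\end{equation}
By \Aref{A},
\begin{equation}\label{eq:two}
\calL u=v^\top\nabla u,\qquad\calL(p^\top\nabla u)=-\calG u+\mathcal Qu+(r-\gamma p)^\top\nabla u .
\end{equation}
The operator $\calL$ is closed, and $\Cc(\R^d)$ is a core for $\calG$ and therefore for $\calG^{1/2}$. Hence the first identity in \eqref{eq:two} extends to $u\in\dom(\calG^{1/2})$. The second, the bound \eqref{eq:Q} and the bound on $r^\top\nabla u$ extend to $u\in\dom(\calG)$.

Let $f\in\Ltwo(\mu)$ be centred and put $f^\perp=f-\Pi f$. Define the corrector
\[
\calA f=p^\top\nabla u_f,\qquad u_f=(C_{\rm P}+\calG)^{-1}\Pi f .
\]
The spectral theorem and the Poincar\'e inequality give
\begin{equation}\label{eq:spectral}
\|\calG u_f\|\le\|\Pi f\|,\qquad\|\nabla u_f\|\le\frac{\|\Pi f\|}{2\sqrt{C_{\rm P}}},\qquad\langle\Pi f,\calG u_f\rangle\ge\tfrac12\|\Pi f\|^2 .
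\end{equation}
Thus $\calA$ is bounded, and since $\Pi\calA=0$ we have $|\langle f,\calA f\rangle|\le\|f\|^2/(4\sqrt{C_{\rm P}})$. In the second identity of \eqref{eq:two}, every term but $-\calG u$ lies in the kernel of $\Pi$. Therefore
\begin{equation}\label{eq:first}
\langle f,\calL\calA f\rangle\le-\tfrac12\|\Pi f\|^2+R_0\|\Pi f\|\|f^\perp\|\le-\tfrac14\|\Pi f\|^2+R_0^2\|f^\perp\|^2 .
\end{equation}

The function $\calA^\star f$ depends on $x$ only. For $h\in\dom(\calG^{1/2})$,
\[
|\langle\calA^\star f,\calG^{1/2}h\rangle|\le\|f^\perp\|\,\|\nabla(C_{\rm P}+\calG)^{-1}\calG^{1/2}h\|\le\|f^\perp\|\|h\| .
\]
So $\calA^\star f\in\dom(\calG^{1/2})$ and $\|\nabla\calA^\star f\|\le\|f^\perp\|$. By \eqref{eq:two},
\begin{equation}\label{eq:second}
\langle f,\calL\calA^\star f\rangle=\langle f^\perp,v^\top\nabla\calA^\star f\rangle\le\sqrt2\,\|f^\perp\|^2 .
\end{equation}

Set $\epsilon=\gamma/(R_0^2+2)$ and $\mathcal H(f)=\frac12\|f\|^2+\epsilon\langle f,\calA f\rangle$. Since $R_0^2+2\ge\gamma^2/(4C_{\rm P})+1\ge\gamma/\sqrt{C_{\rm P}}$, we have $\epsilon\le\sqrt{C_{\rm P}}$, and so $\frac14\|f\|^2\le\mathcal H(f)\le\frac34\|f\|^2$. Take a centred $f\in\dom(\calL^\star)$ and let $f_t=P_t^\star f$, which is centred too. As $\calL_0^\star$ generates a contraction semigroup, $\langle\calL^\star f_t,f_t\rangle\le-\gamma\|f_t^\perp\|^2$. With \eqref{eq:first} and \eqref{eq:second},
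\[
\frac{\mathrm d}{\mathrm dt}\mathcal H(f_t)\le-\big[\gamma-\epsilon(R_0^2+\sqrt2)\big]\|f_t^\perp\|^2-\frac\epsilon4\|\Pi f_t\|^2\le-\frac\epsilon4\|f_t\|^2\le-\frac\epsilon3\mathcal H(f_t).
\]
Hence $\|P_t^\star f\|\le\sqrt3\,\e^{-\epsilon t/6}\|f\|$. This extends to all centred $f$ by density, and to $P_t$ by duality.
\end{proof}

\subsection{Application to the Newtonian PDMP}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Non-explosion, stationarity and \Aref{A}(a) are established in Appendix \ref{app:construction}. For $u\in\Cc(\R^d)$, the functions $u$ and $p^\top\nabla u$ depend only on $(x,p)$, so they are unaffected by $\mathcal B_k$ and $\Pi_z$. Differentiating them along \eqref{eq:flow} and using Dynkin's formula \eqref{eq:dynkin} gives \Aref{A}(b) with $r=0$. We conclude by Proposition \ref{prop:DMS}, since $R_0^2\le6+(3c_1+\gamma^2)/(2C_{\rm P})$.
\end{proof}

\section{Postponed proofs}\label{sec:postponed}

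\subsection{Proof of Theorem \ref{thm:optimal}}\label{sec:optimal}

(a) Suppose $t$ belongs to the set defining $\tau$, and let $f\in\Cc(\R^d)$. By stationarity and \eqref{eq:nu0},
\[
\Var_\pi(f)\le\E\big[(f(X_t)-f(X_0))^2\big]=\E\Big[\Big(\int_0^tV_s^\top\nabla f(X_s)\dd s\Big)^2\Big]\le t^2m_2\|\nabla f\|^2 .
\]
As $C_{\rm P}$ is the largest Poincar\'e constant, $\tau\ge(m_2C_{\rm P})^{-1/2}$.

To bound $N_0$ or $N_1$ we may assume that it is finite. Let $\psi(x,v)$ be bounded, continuously differentiable in $x$ with bounded gradient, and zero for $x$ outside a compact set. The increment of $\psi(X_t,V_t)$ over $[0,1]$ has mean zero. Integrating by parts in $x$, we get
\begin{equation}\label{eq:flux}
\int\psi\,v^\top\nabla U\dd(\pi\otimes\nu_0)=\int v^\top\nabla_x\psi\dd(\pi\otimes\nu_0)=-\E\sum_{0<t\le1}\big[\psi(X_t,V_t)-\psi(X_t,V_{t-})\big].
\end{equation}
Fix $\chi\in\Cc(\R^d)$ with $0\le\chi\le1$ and $\chi(0)=1$. For $\psi=\chi(x/n)\tanh(nv^\top\nabla U)\mathbf 1_{|v|\le n}$, the right-hand side is at most $2N_0$. Letting $n\to\infty$ gives
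\[
2N_0\ge\int|v^\top\nabla U|\dd(\pi\otimes\nu_0)\ge b\sqrt{m_2}\,\pi(|\nabla U|).
\]
For $\psi=\chi(x/n)\sum_i\operatorname{sgn}(v_i)\tanh(n\partial_iU)$, the right-hand side of \eqref{eq:flux} is at most $2N_1$. By sign invariance, $\operatorname{sgn}(v_i)v_j$ is centred for $i\ne j$. Letting $n\to\infty$ gives $2N_1\ge b\sqrt{m_2}\,\pi(|\nabla U|_1)$. Multiplying by the bound on $\tau$ proves (a).

(b) Theorem \ref{thm:rate} gives $\tau\le64/\sqrt{C_{\rm P}}$, because $\sqrt3\,\e^{-64/51}<1/2$. In stationarity, bounces of type $k$ occur at mean rate $2\mu((z^\top F_k)_+)\le0.8\,\pi(|F_k|)$.

It remains to count refreshments. For almost every value of the other coordinates, $\sup_{x_i}\pi\le\frac12\int|\partial_i\pi|\dd x_i$. So the marginal density of $x_i$ is at most $\pi(|\partial_iU|)/2$. A density on $\R$ bounded by $a$ has variance at least $1/(12a^2)$, while $C_{\rm P}\Var_\pi(x_i)\le1$. Hence
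\begin{equation}\label{eq:gap}
\sqrt{C_{\rm P}}\le\sqrt3\,\pi(|\partial_iU|)\qquad\text{for every }i .
\end{equation}
It follows that $N_0\le(0.8+\sqrt3)\,\pi(|\nabla U|)$ for the global splitting. For the coordinate splitting a bounce changes one coordinate and a refreshment changes $d$, so $N_1\le(0.8+\sqrt3)\,\pi(|\nabla U|_1)$. Finally $64(0.8+\sqrt3)<170$. \qed

\subsection{Proof of Theorem \ref{thm:anchored}}\label{sec:anchored}

The reflections of $q$ perturb Newton's law. Bounding the perturbation by $|e|\le L\ell$ would cost a factor $\sqrt{L/C_{\rm P}}$ in $c_r$. The next lemma avoids this.

\begin{lemma}\label{lem:anchor}
Assume $0\preceq\nabla^2U\preceq L\Idd$. Let $s\in[0,\ell]$, and let $y$ be uniform on the centred sphere of radius $s$. For all $u\in\Cc(\R^d)$,
\[
\int\E\big[\big(\nabla u(x)^\top\{\nabla U(x+y)-\nabla U(x)\}\big)^2\big]\dd\pi(x)\le1.3\,\|\calG u\|^2 .
\]
\end{lemma}

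\begin{proof}
Call the left-hand side $J(s)$. Let $U_s(x)=\E\,U(x+y)$ and
\[
S=\sup_{0\le s\le\ell}\int\nabla u^\top\nabla^2U_s\nabla u\dd\pi\le L\|\nabla u\|^2 .
\]
The Cauchy--Schwarz inequality for the non-negative matrix $\int_0^1\nabla^2U(x+ty)\dd t$ gives
\[
\big(\nabla u(x)^\top\{\nabla U(x+y)-\nabla U(x)\}\big)^2\le L|y|^2\int_0^1\nabla u(x)^\top\nabla^2U(x+ty)\nabla u(x)\dd t .
\]
Since $L\ell^2=1/4$, we obtain $J(s)\le S/4$.

Next, $U\le U_s\le U+1/8$, so $\pi_s=\e^{U-U_s}\pi$ satisfies $\pi_s\le\pi\le\e^{1/8}\pi_s$. Apply \eqref{eq:bochner} to the potential $U_s$, and then the triangle and Jensen inequalities:
\[
\int\nabla u^\top\nabla^2U_s\nabla u\dd\pi\le\e^{1/8}\int(\Delta u-\nabla U_s^\top\nabla u)^2\dd\pi_s\le\e^{1/8}\big(\|\calG u\|+J(s)^{1/2}\big)^2 .
\]
Therefore $\sqrt S\le\e^{1/16}(\|\calG u\|+\sqrt S/2)$. As $S$ is finite, $\sqrt S\le2.28\,\|\calG u\|$, and $J(s)\le S/4\le1.3\,\|\calG u\|^2$.
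\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anchored}]
Invariance and \Aref{A}(a) are shown in Appendix \ref{app:construction}. Let $\mathrm n=e/|e|$, with $\mathrm n=0$ if $e=0$. Since $p=(v+q)/2$, a reflection of $q$ changes $p$ by $-(q^\top\mathrm n)\mathrm n$. By \eqref{eq:dynkin}, the identities in \Aref{A}(b) hold with
\[
r=\big\{1-(q^\top\mathrm n)_+^2\big\}\,e .
\]
The vector $e$ is a function of $(x,v,s)$, and $q$ is independent of these variables. When $e\neq0$, the factor in braces has conditional mean $0$ and variance $5$. Hence $\Pi r=0$ and $\|r^\top\nabla u\|^2=5\|e^\top\nabla u\|^2$. The direction $v/|v|$ is uniform, so Lemma \ref{lem:anchor} allows $c_r=3$. Proposition \ref{prop:DMS} with $R_0=\sqrt3+7/2$ gives the stated rate.

To simulate the process we use thinning. Since $|e|\le\sqrt L/2$, the two reflection rates are bounded by
\[
2(z^\top g)_++\sqrt L\,|z|\qquad\text{and}\qquad\sqrt L\,|q|/2 .
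\]
These bounds are explicit functions of time, as $z$ and $q$ are affine in time between jumps and changes of anchor. One gradient is needed for each proposed event and one for each new anchor.

By \eqref{eq:mgf}, $\pi((\partial_iU)^2)\le L$ for each $i$. In stationarity and in units of $\sqrt{Ld}$, proposals of the two kinds therefore have mean rates at most $2.8$ and $0.71$. The anchor changes when $s$ completes a turn, at mean rate $\nu(|v|)/\ell$, which is at most $2.83$ in these units. It also changes at bounces and refreshments, whose rates are at most $0.8$ and, by \eqref{eq:gap}, $1.74$. The sum is less than $9$.
\end{proof}

\section{Cold starts: an entropy estimate}\label{sec:entropy}

In this section $m\Idd\preceq\nabla^2U\preceq L\Idd$, the splitting is global, $R\ge d$, and
\[
\gamma=\sqrt m,\qquad\Lambda=\sqrt{LR},\qquad\delta=1/\Lambda,\qquad\beta=\Lambda/\gamma .
\]
Note that $\beta\ge1$ and $L\delta^2d\le1$. Let $\mu_t$ be the law of the state $(X_t,p_t,z_t)$, let $\rho_t$ be the law of $X_t$, and put $\calE_t=\KL(\mu_t|\mu)$. The main step is the following.

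\begin{proposition}\label{prop:entropy}
There are universal constants $c_2,C_2>0$ such that, if $\mu_0\le\e^R\mu$, then $\calE_t\le C_2\e^{-c_2\gamma t}\calE_0+C_2$ for all $t\ge0$.
\end{proposition}

We assume $\mu_0\le\e^R\mu$ from now on. By invariance $\mu_t\le\e^R\mu$ for all $t$. The functions $\exp(|\nabla U|^2/(4L))$, $\exp(|p|^2/4)$ and $\exp(|z|^2/4)$ have $\mu$-integrals at most $2^{d/2}$; see \eqref{eq:mgf}. The inequalities of Jensen and Markov give
\begin{equation}\label{eq:moments}
\|p_t\|^2,\ \|z_t\|^2\le6R,\qquad\|\nabla U(X_t)\|^2\le6\Lambda^2,\qquad\rho_t(|\nabla U|>4\Lambda)\le\e^{-2R}.
\end{equation}

For a law $\rho$ on $\R^d$ write $\tilde\rho=\rho*\mathrm N(0,\delta^2\Idd)$, and put $\tilde\calE_t=\KL(\tilde\rho_t|\pi)$. We first bound the time integral of this smoothed entropy. We then show that the dynamics removes the entropy stored at scales below $\delta$.

\subsection{Dissipation}

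Define the conditional entropies
\[
D_t=\E\KL\big(\operatorname{Law}(p_t,z_t\,|\,X_t)\,\big|\,\nu\big),\qquad D_t^z=\E\KL\big(\operatorname{Law}(z_t\,|\,X_t,p_t)\,\big|\,\mathrm N(0,\Idd)\big).
\]
By the chain rule, redrawing $(p,z)$ lowers the entropy of $\mu_t$ by $D_t$, and redrawing $z$ lowers it by $D_t^z$.

\begin{lemma}\label{lem:dissipation}
For $0\le s\le t$, $\ \calE_t+\int_s^t(\gamma D_r+\Lambda D_r^z)\dd r\le\calE_s$.
\end{lemma}

\begin{proof}
By data processing, $\calE$ is non-increasing. Put $a=\gamma+\Lambda$, and decompose $\mu_t$ according to the last redrawing of either kind in $[s,t]$. The dynamics without redrawings also preserves $\mu$. So convexity and data processing give
\begin{align*}
\calE_t&\le\e^{-a(t-s)}\calE_s+\int_s^t\e^{-a(t-r)}(a\calE_r-\gamma D_r-\Lambda D_r^z)\dd r\\
&\le\calE_s-\e^{-a(t-s)}\int_s^t(\gamma D_r+\Lambda D_r^z)\dd r .
\end{align*}
Sum this inequality over a partition of $[s,t]$ and let the mesh tend to zero.
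\end{proof}

\subsection{The smoothed entropy}

Let $\xi$ be a standard Gaussian vector independent of the process, and $\tX_t=X_t+\delta\xi$. Let $T_t=\nabla\varphi_t$ be the Brenier map from $\tilde\rho_t$ to $\pi$, and put
\[
Y_t=T_t(\tX_t),\qquad A_t=\nabla T_t(\tX_t).
\]
A Gaussian convolution satisfies $-\nabla^2\log\tilde\rho_t\preceq\delta^{-2}\Idd$. By Caffarelli's theorem (Appendix \ref{app:classical}), $T_t$ is $\beta$-Lipschitz, and $0\prec A_t\preceq\beta\Idd$ almost surely. The next lemma contains all that we need about the dependence on time.

\begin{lemma}\label{lem:transport}
The curve $t\mapsto Y_t$ is Lipschitz in $\Ltwo$. For almost every $t$, its derivative $\dot Y_t$ satisfies the following, where $\bar v=\E[v_t|\tX_t]$ and $w=\E[\dot Y_t|\tX_t]$:
\begin{equation}\label{eq:Ydot}
\dot Y_t=w+A_t(v_t-\bar v),\qquad\E[\bar v^\top w]\ge\|w\|^2/\beta .
\end{equation}
\end{lemma}

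\begin{proof}
Let $B_t(x,y)=\varphi_t(x)+\varphi_t^*(y)-x^\top y\ge0$, where $\varphi_t^*$ is the convex conjugate. For every $a\in\R^d$,
\begin{equation}\label{eq:fenchel}
B_t(x,y)\ge a^\top(y-T_t(x))-\big[\varphi_t(x+a)-\varphi_t(x)-a^\top T_t(x)\big].
\end{equation}
The bracket lies in $[0,\beta|a|^2/2]$, so $B_t(x,y)\ge|y-T_t(x)|^2/(2\beta)$. We have $B_t(\tX_t,Y_t)=0$, which shows that $\varphi_t^*$ is $\pi$-integrable. Since $Y_s$ and $Y_t$ both have law $\pi$, it follows that $\E B_t(\tX_t,Y_s)=\E[\tX_t^\top(Y_t-Y_s)]$. Adding the same identity with $s$ and $t$ exchanged,
\begin{equation}\label{eq:symmetric}
\E\big[(X_t-X_s)^\top(Y_t-Y_s)\big]=\E B_t(\tX_t,Y_s)+\E B_s(\tX_s,Y_t).
\end{equation}
The right-hand side is at least $\|Y_t-Y_s\|^2/\beta$, so $\|Y_t-Y_s\|\le\beta\|X_t-X_s\|$. By \eqref{eq:moments}, $X$ and $Y$ are Lipschitz curves in the Hilbert space $\Ltwo$. Hence they are differentiable at almost every $t$, and $\dot X_t=v_t$. Fix such a $t$.

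Almost surely $T_t$ is differentiable at $\tX_t$. As $T_t$ is Lipschitz, $h^{-1}[T_t(\tX_{t+h})-T_t(\tX_t)]\to A_tv_t$ in $\Ltwo$ as $h\to0$. With $b_h=(T_{t+h}-T_t)/h$, this means that
\[
b_h(X_{t+h}+\delta\xi)\longrightarrow\dot Y_t-A_tv_t\qquad\text{in }\Ltwo .
\]
Along a subsequence, for almost every path of the process, the convergence holds in $\Ltwo_{\rm loc}(\R^d)$ in the variable $\xi$. Translations act continuously on $\Ltwo_{\rm loc}(\R^d)$, and $X_{t+h}\to X_t$. So $b_h(X_t+\delta\xi)$ converges in probability to the same limit along this subsequence. Thus $\dot Y_t-A_tv_t$ is a function of $\tX_t$, which is the first claim in \eqref{eq:Ydot}.

For the second, let $\omega(t)$ be the lower limit of $h^{-2}\E B_t(\tX_t,Y_{t+h})$ along $h=\pm1/n$. Let $\eta$ be any square integrable random vector. Taking $a=h\eta$ in \eqref{eq:fenchel} and using dominated convergence gives
\[
2\omega(t)\ge\E\big[2\eta^\top\dot Y_t-\eta^\top A_t\eta\big].
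\]
Now take $s=t+h$ in \eqref{eq:symmetric}, divide by $h^2$ and integrate over $t$ in an arbitrary bounded interval. Shift the time variable by $h$ in the last term. By Fatou's lemma, the integral of $\E[v_t^\top\dot Y_t]$ over the interval is at least that of $2\omega(t)$. Hence, for almost every $t$ and all $\eta$,
\[
\E[v_t^\top\dot Y_t]\ge\E\big[2\eta^\top\dot Y_t-\eta^\top A_t\eta\big].
\]
Choose $\eta=v_t-\bar v+w/\beta$ and insert the first claim. The term $\E[(v_t-\bar v)^\top A_t(v_t-\bar v)]$ cancels, leaving
\[
\E[\bar v^\top w]\ge2\|w\|^2/\beta-\E[w^\top A_tw]/\beta^2\ge\|w\|^2/\beta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:virial}
For $0\le s\le t$, $\ \gamma\int_s^t\tilde\calE_r\dd r\le9\calE_s+4+\gamma(t-s)/2$.
\end{lemma}

\begin{proof}
Let $\phi_t=X_t-Y_t$ and $\calC_t=\E[\phi_t^\top p_t]$. Since $\phi_t$ is a function of $(X_t,\xi)$, inequality \eqref{eq:gauss} gives $|\calC_t|\le\|\phi_t\|\sqrt{2D_t}$. By Talagrand's inequality and $\delta\sqrt d\le1/\gamma$,
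\[
\|\phi_t\|\le\delta\sqrt d+W_2(\tilde\rho_t,\pi)\le2\delta\sqrt d+W_2(\rho_t,\pi)\le\gamma^{-1}\big(2+\sqrt{2\KL(\rho_t|\pi)}\big).
\]
As $\KL(\rho_t|\pi)+D_t=\calE_t$, we obtain
\begin{equation}\label{eq:Cbound}
\gamma|\calC_t|\le2+2\calE_t .
\end{equation}

The process $p_t+\int_0^t(\nabla U(X_r)+\gamma p_r)\dd r$ is a martingale, also when the filtration is enlarged by $\xi$. Write
\[
\calC_{t+h}-\calC_t=\E[(\phi_{t+h}-\phi_t)^\top p_{t+h}]+\E[\phi_t^\top(p_{t+h}-p_t)] .
\]
The curves $p_t$ and $\nabla U(X_t)$ are bounded and right-continuous in $\Ltwo$, because the paths are right-continuous and $\mu_t\le\e^R\mu$. So $\calC$ is Lipschitz, and for almost every $t$
\begin{equation}\label{eq:Cprime}
\calC_t'=\E[(v-\dot Y)^\top p]-\E[\phi^\top\nabla U(X)]-\gamma\,\calC_t .
\end{equation}
Here and below we drop the index $t$. Strong convexity gives $\phi^\top\nabla U(X)\ge U(X)-U(Y)+m|\phi|^2/2$, while $\gamma|\calC|\le m\|\phi\|^2/2+D$. Hence
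\begin{equation}\label{eq:force}
-\E[\phi^\top\nabla U(X)]-\gamma\,\calC\le\E U(Y)-\E U(X)+D .
\end{equation}

To treat the first term of \eqref{eq:Cprime}, put
\[
\bar p=\E[p|\tX],\qquad\bar z=\E[z|\tX],\qquad\Sigma=\operatorname{Cov}(p|\tX),\qquad\zeta=\E[z|X,p] .
\]
By \eqref{eq:gauss} and the convexity of relative entropy,
\begin{equation}\label{eq:conditional}
\|\bar z\|^2\le\|\zeta\|^2\le2D^z,\qquad\|\bar p\|^2+\E[\Tr\Sigma-d-\log\det\Sigma]\le2D .
\end{equation}
Using Lemma \ref{lem:transport} and $v-\bar v=(p-\bar p)+(z-\bar z)$, we find
\begin{equation}\label{eq:three}
\E[(v-\dot Y)^\top p]=\E[(\bar v-w)^\top\bar p]+\E\Tr[(\Idd-A)\Sigma]+\E[\zeta^\top(\Idd-A)(p-\bar p)] .
\end{equation}
Since $\bar p=\bar v-\bar z$, the inequality in \eqref{eq:Ydot} gives $-\E[w^\top\bar p]\le-\|w\|^2/\beta+\|w\|\|\bar z\|\le\beta\|\bar z\|^2/4$. Also $\E[\bar v^\top\bar p]\le2\|\bar p\|^2+\|\bar z\|^2/4$. So the first term of \eqref{eq:three} is at most $2\|\bar p\|^2+\beta D^z$. By Young's inequality, the third is at most
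\[
2\beta D^z+(4\beta)^{-1}\E\Tr[(\Idd-A)^2\Sigma].
\]
For $0<a\le\beta$ we have $(1+\sqrt a)^2\le4\beta$, and hence $1-a+(1-a)^2/(4\beta)\le2(1-\sqrt a)$. Combining this with $\Tr(A^{1/2}\Sigma)\ge d+\log\det(A^{1/2}\Sigma)$, we get
\[
\Tr\Big[\Big(\Idd-A+\frac{(\Idd-A)^2}{4\beta}\Big)\Sigma\Big]\le2\Tr\Sigma-2\Tr(A^{1/2}\Sigma)\le2(\Tr\Sigma-d-\log\det\Sigma)-\log\det A .
\]
With \eqref{eq:conditional}, these bounds give
\begin{equation}\label{eq:kinetic}
\E[(v-\dot Y)^\top p]\le4D+3\beta D^z-\E\log\det A .
\end{equation}

The Monge--Amp\`ere equation $\tilde\rho(\tX)=\pi(Y)\det A$ yields
\[
-\E\log\det A=-\tilde\calE+\E U(\tX)-\E U(Y),
\]
and $\E U(\tX)\le\E U(X)+L\delta^2d/2\le\E U(X)+1/2$. Inserting \eqref{eq:force} and \eqref{eq:kinetic} in \eqref{eq:Cprime}, we arrive at
\[
\gamma\,\calC'\le-\gamma\tilde\calE+\gamma/2+5\gamma D+3\Lambda D^z .
\]
Integrate over $[s,t]$, and use Lemma \ref{lem:dissipation} and \eqref{eq:Cbound}.
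\end{proof}

\subsection{Small scales}

Let $(P_t^0)$ be the semigroup of the process without refreshments. It keeps the redrawing of $z$ and leaves $\mu$ invariant.

\begin{lemma}\label{lem:small}
There is a universal $c\in(0,1)$ such that, for every law $\rho\le\e^R\pi$ and every $t\ge2\delta$,
\[
\KL\big((\rho\otimes\nu)P_t^0\,\big|\,\mu\big)\le(1-c)\KL(\rho|\pi)+\KL(\tilde\rho|\pi)+8 .
\]
\end{lemma}

\begin{proof}
By data processing we may take $t=2\delta$. Let $\mathsf P(x,\cdot)$ be the law of this process at time $2\delta$ when it starts at $x$ with $(p,z)\sim\nu$. Then $\pi\mathsf P=\mu$.

\emph{A comparison kernel.} Define $\mathsf N(x,\cdot)$ as follows. Draw $\theta$ uniformly in $[\delta,2\delta]$ and $(p,z)\sim\nu$. Move to $x+\theta v$, keep $p$, redraw $z$, and run $P^0$ for the remaining time $2\delta-\theta$.

Let $X\sim\rho$. Given $\theta$, the relative entropy of the state before the final run is
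\[
-\mathrm h(X+\theta z)-\E\log\pi(X+\theta v),
\]
where $\mathrm h$ denotes differential entropy. We have $\mathrm h(X+\theta z)\ge\mathrm h(X+\delta z)$ and $\E U(X+\theta v)\le\E U(X+\delta z)+L(2\theta^2-\delta^2)d/2$. By convexity and data processing,
\begin{equation}\label{eq:N}
\KL(\rho\mathsf N|\mu)\le\KL(\tilde\rho|\pi)+4 .
\end{equation}

\emph{The two kernels overlap.} In the construction of $\mathsf P(x,\cdot)$, consider the event that the first jump is a redrawing of $z$ at a time $\theta\in[\delta,2\delta]$. Let $(v,q)$ be the values just before this jump, and put $I_r=\int_0^r\nabla U(x+r'v)\dd r'$. The initial value of $q$ was $q+2I_\theta$, and the offset at time $r<\theta$ was $z_r=(v-q)/2-I_\theta+I_r$. Given $(\theta,v,q)$, the two constructions continue identically. On this event, the density of $(\theta,v,q)$ relative to its law under $\mathsf N$ is $\e^{-\Xi}$, where
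\[
\Xi=\Lambda\theta+2\int_0^\theta\big(z_r^\top\nabla U(x+rv)\big)_+\dd r+q^\top I_\theta+|I_\theta|^2 .
\]

Suppose $x\in\mathsf G=\{|\nabla U|\le4\Lambda\}$. We take expectations under the law of $(\theta,v,q)$ in $\mathsf N$, for which these variables are independent, and we write $\lesssim$ for inequality up to a universal factor. Let $\Gamma=4\Lambda+2L\delta|v|$. It bounds $|\nabla U(x+rv)|$ for $r\le2\delta$, and $\E\Gamma^2\lesssim\Lambda^2$. For $r\le\theta$ we have $|I_\theta-I_r|\le2\delta\Gamma$. For $r\le2\delta$,
\begin{gather*}
\E|q^\top\nabla U(x+rv)|\lesssim\Lambda,\qquad\E|q^\top I_\theta|\lesssim\delta\Lambda,\\
\E|v^\top\nabla U(x+rv)|\le\E|v^\top\nabla U(x)|+2L\delta\,\E|v|^2\lesssim\Lambda,
\end{gather*}
where the last step uses $L\delta d\le\Lambda$. Since $\delta\Lambda=1$, it follows that $\E|\Xi|\le C_3$ for a universal $C_3$. By Jensen's inequality, $\E[1\wedge\e^{-\Xi}]\ge\e^{-C_3}=:c$.

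Weight the construction of $\mathsf N$ by $1\wedge\e^{-\Xi}$, and then by a suitable factor in $[0,1]$ depending on $x$. This gives a kernel $\mathsf Q$ with $\mathsf Q\le\mathsf P$, $\mathsf Q\le\mathsf N$ and total mass $c\mathbf 1_{\mathsf G}(x)$.

\emph{The entropy bound.} Let $f_1$ and $f_2$ be the $\mu$-densities of $\rho\mathsf Q$ and $\rho(\mathsf P-\mathsf Q)$. The function $\vartheta(a)=a(\log a)_+$ is convex and non-decreasing, vanishes at $0$, and satisfies $a\log a\le\vartheta(a)\le a\log a+1$. By convexity of $a\log a$,
\[
\KL(\rho\mathsf P|\mu)\le\mu(\vartheta(f_1))+\mu(\vartheta(f_2))+\log2 .
\]
Since $\mathsf Q\le\mathsf N$, \eqref{eq:N} gives $\mu(\vartheta(f_1))\le\KL(\tilde\rho|\pi)+5$. Since $\pi(\mathsf P-\mathsf Q)\le\mu$, the function $f_2$ is the integral of $f=\mathrm d\rho/\mathrm d\pi$ against a sub-Markov kernel. Jensen's inequality then gives
\[
\mu(\vartheta(f_2))\le\int\vartheta(f)(1-c\mathbf 1_{\mathsf G})\dd\pi\le(1-c)\big(\KL(\rho|\pi)+1\big)+R\,\rho(\mathsf G^{\rm c}).
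\]
As in \eqref{eq:moments}, $R\,\rho(\mathsf G^{\rm c})\le R\e^{-2R}\le1$. Adding the bounds proves the lemma.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:entropy} and Theorem \ref{thm:cold}}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Let $a=\e^{-2}-\e^{-3}$ and $n=\lceil18/(ac)\rceil$, with $c$ from Lemma \ref{lem:small}. Fix $s\ge0$. By Lemma \ref{lem:virial}, one of the intervals $\mathsf J=[s+(i-1)/\gamma,\,s+i/\gamma]$, $1\le i\le n$, satisfies
\[
\gamma\int_{\mathsf J}\tilde\calE_r\dd r\le(9\calE_s+4)/n+1/2 .
\]
Put $t=s+(i+2)/\gamma$. Decomposing according to the last refreshment,
\[
\mu_t=\e^{-\gamma(t-s)}\mu_sP^0_{t-s}+\int_s^t\gamma\e^{-\gamma(t-r)}(\rho_r\otimes\nu)P^0_{t-r}\dd r .
\]
Every component of this mixture has entropy at most $\calE_s$. The components with $r\in\mathsf J$ have total weight $a$, and Lemma \ref{lem:small} applies to them because $t-r\ge2/\gamma\ge2\delta$. By monotonicity of $\calE$ and convexity,
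\[
\calE_{s+(n+2)/\gamma}\le\calE_t\le(1-ac)\calE_s+\gamma\int_{\mathsf J}\tilde\calE_r\dd r+8\le(1-ac/2)\calE_s+13 .
\]
Iterating this inequality proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cold}]
Take any initial law bounded by $M'\mu$, where $M'\le\e^R$. Its entropy is at most $R$. By Proposition \ref{prop:entropy}, the entropy is at most $2C_2$ at time $T_1=\log(2R)/(c_2\gamma)$. Let $M_1=\exp(4C_2+2)$. By Markov's inequality, the law at time $T_1$ gives mass at most $1/2$ to the set where its $\mu$-density exceeds $M_1$. It is therefore the average of two laws, one bounded by $2M_1\mu$ and the other by $2M'\mu$.

Apply this to $\mu_0$, then to the second of the two laws, and so on, $k=\lceil\log_2(2/\varepsilon)\rceil$ times in all. This is allowed because $2^{k-1}M\le2M/\varepsilon\le\e^R$. The dynamics preserves bounds by multiples of $\mu$. Hence $\mu_{kT_1}$ is a mixture of a law bounded by $2M_1\mu$ and a remainder of weight $2^{-k}\le\varepsilon/2$. Since $C_{\rm P}\ge m$, Theorem \ref{thm:rate} gives a rate of at least $\gamma/51$. After a further time of order $\gamma^{-1}\log(1/\varepsilon)$, the first component is within $\varepsilon/2$ of $\mu$ in total variation. This proves the mixing bound. We may take $C$ so large that $T\ge1/\sqrt L$.

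It remains to count events. Redrawings occur at total rate $\gamma+\Lambda\le2\Lambda$. Bounces occur at rate $2\psi$, where $\psi=(z^\top\nabla U(x))_+$; write $\psi_t$ for its value at time $t$. Along the flow, $\psi$ is absolutely continuous with derivative at most $|\nabla U|^2+L|z||v|$. A bounce sets $\psi$ to zero, and a redrawing increases it on average by at most $|\nabla U|$. Dynkin's formula and \eqref{eq:moments} give
\[
2\int_0^T\E\psi_t^2\dd t\le\E\psi_0+(6+12+2\sqrt6)\Lambda^2T\le29\Lambda^2T,
\]
where we used $\E\psi_0\le6R\sqrt L\le6\Lambda^2T$. By the Cauchy--Schwarz inequality, the expected number of bounces is $2\int_0^T\E\psi_t\dd t\le8\Lambda T$. The expected number of events is thus at most $10\Lambda T$, which is the stated bound.
\end{proof}

\section{Discussion and link to earlier work}\label{sec:discussion}

The closest construction is the Hamiltonian zigzag of Nishimura, Zhang and Suchard \cite{NZS}. There a Laplace momentum obeys Newton's law and the velocity is its vector of signs, so the path is piecewise linear. That construction is tied to the coordinate axes, whereas the offset in \eqref{eq:flow} accommodates any splitting. In particular it allows the global one, which needs only of order $\sqrt{Ld}$ bounces per unit time. Conservation of momentum also motivates the Newtonian event chains of \cite{KE} for hard spheres. The velocity jump processes of \cite{MRZ} approach Hamiltonian dynamics in another way, by making the jumps smaller and more frequent.

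The proof of Proposition \ref{prop:DMS} follows \cite{DMS,ADNR}, with the shifted resolvent that Fan, Li and Lu \cite{FLL} used to obtain the sharp rate for Langevin dynamics. The lower bound on $\tau$ in Theorem \ref{thm:optimal} is essentially the square-root bound for lifts of Eberle and L\"orler \cite{EL}. The flux bound on the event rate appears for Markov processes in Chevallier \cite{Chev}, who deduces a cost of order at least $\sqrt d$ for product targets. What is new in Theorem \ref{thm:optimal} is that both bounds are attained together, for every convex $\mathrm C^2$ potential.

Pairing the momentum with an optimal transport displacement is an idea of Lu \cite{Lu}. It was applied to RHMC in \cite{MW}, and to BPS in \cite{LLentropy}, which also works with bounded densities and an additive remainder. When momentum and velocity coincide, the term containing the derivative of the transport map has a favourable sign. Here it does not, because of the offset. We control it by smoothing at the time scale $\delta$ of a single flight, for which Caffarelli's bound $\beta$ equals the ratio $\Lambda/\gamma$ of the two dissipation rates.

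The optimality in Theorem \ref{thm:optimal} concerns linear samplers only. Methods outside this class can use fewer gradient evaluations. For instance, the proximal BPS of \cite{CCLZ} needs $\sqrt\kappa\,d^{1/4}$ of them from a warm start, up to logarithms. We have not proved Theorem \ref{thm:cold} for the anchored process or for the coordinate splitting, and we have made no attempt to keep its constant small.

\appendix

\section{Construction and invariance of the processes}\label{app:construction}

Let $\mu=\e^{-H(y)}\dd y$ be a probability measure on a Euclidean space, or on its product with a circle. Let $(\Phi_t)_{t\in\R}$ be a measurable flow, continuous in $t$, that preserves $\mathrm dy$. Let $J(y,\mathrm dy')$ be a jump kernel whose total rate $\lambda(y)$ is locally bounded.

\begin{lemma}\label{lem:invariance}
Suppose that $\mu(\lambda)<\infty$, that $\mu J=\lambda^\star\mu$, and that
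\[
H(\Phi_ty)-H(y)=\int_0^t(\lambda-\lambda^\star)(\Phi_sy)\dd s .
\]
Then the PDMP with flow $\Phi$ and jump kernel $J$, started from $\mu$, is non-explosive and stationary.
\end{lemma}

\begin{proof}
Put $E_s(y)=\exp(-\int_0^s\lambda^\star(\Phi_{-r}y)\dd r)$. If a measure $f\mu$ is transported by the flow for a time $s$ and killed at rate $\lambda$, its $\mu$-density becomes $(f\circ\Phi_{-s})E_s$.

Let $f_t^n$ be the $\mu$-density of the state at time $t$ on the event that at most $n$ jumps have occurred. Then $f_t^0=E_t\le1$. If $f_s^n\le1$ for all $s$, decomposing according to the last jump gives
\[
f_t^{n+1}(y)\le E_t(y)+\int_0^t\lambda^\star(\Phi_{-s}y)E_s(y)\dd s=1 .
\]
So the law of the state at time $t$, on the event that no explosion has occurred, is bounded by $\mu$. The expected number of jumps before time $t$ is then at most $t\mu(\lambda)$, which rules out explosion. The law at time $t$ is thus a probability measure bounded by $\mu$, and so equals $\mu$.
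\end{proof}

For our processes, $H=U+|p|^2/2+|z|^2/2$ up to a constant. Both flows are shears in the coordinates $(v,x,q)$ and $(v,x,s,q)$ respectively, so they preserve volume. For the anchored process we discard the null set $\{v=0\}$. A $\mu$-preserving involution $B$ applied at rate $\lambda_B$ contributes $\lambda_B-\lambda_B\circ B$ to $\lambda-\lambda^\star$. A redrawing at constant rate contributes nothing. For the Newtonian PDMP we get
\[
\lambda-\lambda^\star=\sum_k2z^\top F_k=2z^\top\nabla U=v^\top\nabla U-q^\top\nabla U,
\]
and for the anchored process
\[
\lambda-\lambda^\star=2z^\top\nabla U+q^\top e=v^\top\nabla U-q^\top g .
\]
In each case this is the derivative of $H$ along the flow, and $\mu(\lambda)<\infty$. So Lemma \ref{lem:invariance} applies for all $\gamma,\Lambda\ge0$.

The resulting semigroups are contractions on $\Ltwo(\mu)$. They are strongly continuous because the paths are right-continuous. Inserting refreshments at Poisson times is the bounded perturbation $\gamma(\Pi-\Id)$ of the generator with $\gamma=0$. This gives \Aref{A}(a).

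Finally, let $f$ be absolutely continuous along the flow, with derivative $\dot f$. Suppose that $f$, $\dot f$ and $\int|f(y')-f(\cdot)|J(\cdot,\mathrm dy')$ are $\mu$-integrable. Compensating the jumps gives Dynkin's formula \cite{Davis},
\begin{equation}\label{eq:dynkin}
P_tf-f=\int_0^tP_s\calL f\dd s,\qquad\calL f=\dot f+\int\{f(y')-f(\cdot)\}J(\cdot,\mathrm dy') .
\end{equation}
If moreover $f$ and $\calL f$ are in $\Ltwo(\mu)$, then $f$ lies in the domain of the $\Ltwo(\mu)$ generator.

\section{Classical results}\label{app:classical}

\paragraph{The operator $\calG$.}
For locally Lipschitz $U$, the operator $-\Delta+\nabla U^\top\nabla$ is essentially self-adjoint on $\Cc(\R^d)$ in $\Ltwo(\pi)$ \cite{Wielens}. For $U\in\mathrm C^2(\R^d)$ and $u\in\Cc(\R^d)$, integration by parts gives Bochner's identity
\begin{equation}\label{eq:bochner}
\|\calG u\|^2=\|\nabla^2u\|^2+\int\nabla u^\top\nabla^2U\,\nabla u\dd\pi .
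\end{equation}

\paragraph{Optimal transport.}
Let $\nabla^2U\succeq m\Idd$ with $m>0$, and let $W_2$ be the quadratic Wasserstein distance. Then $C_{\rm P}\ge m$, and Talagrand's inequality $W_2(\rho,\pi)^2\le2\KL(\rho|\pi)/m$ holds \cite{Villani}. Let $\rho$ be a smooth positive density with finite second moment. The optimal map from $\rho$ to $\pi$ is the gradient $T$ of a convex function, and $\rho=(\pi\circ T)\det\nabla T$ almost everywhere \cite{Villani}. If $-\nabla^2\log\rho\preceq a\Idd$, then $T$ is $\sqrt{a/m}$-Lipschitz. This is Caffarelli's contraction theorem \cite{Caffarelli}, in the form given in \cite{CP}.

\paragraph{Gaussian entropy.}
A law $\rho$ on $\R^d$ with mean $a$ and covariance $\Sigma$ satisfies
\begin{equation}\label{eq:gauss}
|a|^2\le|a|^2+\Tr\Sigma-d-\log\det\Sigma\le2\KL(\rho\,|\,\mathrm N(0,\Idd)),
\end{equation}
because Gaussian laws maximize entropy for a given covariance.

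\paragraph{Moments of the gradient.}
If $\nabla^2U\preceq L\Idd$, then $U(x)-a^\top\nabla U(x)\ge U(x-a)-L|a|^2/2$ for all $a\in\R^d$. Integrating in $x$, and then averaging over $a\sim\mathrm N(0,\Idd/(2L))$, gives
\begin{equation}\label{eq:mgf}
\pi\big(\e^{a^\top\nabla U}\big)\le\e^{L|a|^2/2},\qquad\pi\big(\e^{|\nabla U|^2/(4L)}\big)\le2^{d/2}.
\end{equation}

\end{document}
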